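\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\title{The Particle Complexity of Bayesian Fusion with Many Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many particles $N$ each of $M$ sensors must report if the posterior given all their data is to be recovered without evaluating any likelihood. For data drawn from the model, we show that local approximation errors add under fusion, on every parameter space, once the product rule is given the right denominator. For $\beta$-smooth likelihoods in dimension $d$ the minimax error is of order $\min\{1,\sqrt M N^{-\beta/(2\beta+d)}\}$. When the sensors jointly identify the parameter, the critical number of particles falls to $M^{\max\{1,d/\beta\}/2+o(1)}$. Thus about $\sqrt M$ particles per sensor are necessary and sufficient for smooth non-Gaussian sensors in every fixed dimension. We also fuse ordinary bootstrap particle filters over $T$ time steps, with squared error linear in $MT$ and no mixing assumption.
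\end{abstract}

\section{Introduction}

Bayesian data fusion builds the posterior given the data of many sensors out of the posteriors that the sensors computed separately. If the measurements are conditionally independent, one multiplies the local densities and divides out the repeated prior~\cite{barshalom}. In non-linear problems the local posteriors are usually available only as clouds of particles, and clouds cannot be multiplied. The basic question is then how large the clouds must be as sensors are added.

Miller et al.~\cite{miller} fuse $M$ clouds of $N$ particles by \emph{cross-pollination}, in which each particle is reweighted by the likelihoods of the other sensors. For likelihoods between $\kappa$ and $\kappa^{-1}$ they prove an error bound $C_M/\sqrt N$, and their proof gives a constant growing like $\kappa^{-2M}$. They note that the weights may degenerate for large data sets. The method also has a \emph{core requirement}, that every likelihood can be evaluated at every particle. Exact fusion samplers~\cite{chan,dai} likewise evaluate the local densities.

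Among rules that use only the particles, weighted averaging~\cite{scott} is exact for Gaussian posteriors but not in general. Neiswanger et al.~\cite{neiswanger} multiply kernel estimates and obtain a rate for the unnormalized product at fixed $M$. Wang et al.~\cite{wang} multiply histograms. Their bound amplifies the local error exponentially in $M$, or by $(4C_0D)^{\log_2M+1}$ under pairwise merging. Here $C_0$ depends on the data and $D$ bounds all partial posterior densities, so $D$ grows with $M$ when the posterior contracts. The regression method of Carlotti et al.~\cite{carlotti} has mean square rate $N^{-4/(m+4)}$, with $m=(M-1)d$ in its default form. We know of no previous bound polynomial in $M$ for general non-Gaussian clouds, and of no lower bound that identifies the growth in $M$.

We find this growth when the error is averaged over data drawn from the model. The table gives the critical number of particles per sensor for $\beta$-smooth likelihoods on a $d$-dimensional cube. Above it the full posterior can be recovered in total variation, and below it no rule based on the particles can recover it for every model in the class.
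\begin{center}
\begin{tabular}{lll}
\hline
Sensors & Critical $N$ & Theorem\\
\hline
smooth & $M^{1+d/(2\beta)}$ & \ref{thm:smooth}\\
smooth, jointly identifying & $M^{\max\{1,d/\beta\}/2+o(1)}$ & \ref{thm:main}\\
smooth, jointly identifying, bounded as in~\cite{miller} & $M^{d/(2\beta)+o(1)}$ & \ref{thm:main}\\
\hline
\end{tabular}
\end{center}
The last two rows are our main result. They are attained by a rule that averages estimated scores, and they do not require any local posterior to be close to Gaussian. In the same setting, reweighting the pooled particles needs about $M^{d/2-1}$ or more particles per sensor, even with all the likelihoods at hand. The upper bounds start from a general inequality for the propagation of error under fusion (Theorem~\ref{thm:add}), which also gives a polynomial guarantee for fusing particle filters (Theorem~\ref{thm:track}).

\section{Method}

\subsection{Objective, Set-Up, and Assumptions}

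Let $\theta$ be drawn from a known prior $P$ on $\Theta$, and let the data $D_1,\dots,D_M$ be independent given $\theta$. Write $P_{j,t}$ for the law of $D_j$ given $\theta=t$, and $\Prob_t,\E_t$ for conditional probability and expectation. Plain $\Prob,\E$ refer to the joint law. We assume that $P_{j,t}$ has a density $\rho_j(t)=\rho_j(t;D_j)$ with respect to the marginal law of $D_j$. The local posteriors are then $\pi_j=\rho_jP$, and the full posterior is $\pi\propto P\prod_j\rho_j$. For each fixed $t$,
\begin{equation}\label{eq:key}
\E[\rho_j(t)f(D_j)]=\E_tf(D_j),\qquad\text{and in particular}\qquad \E\rho_j(t)=1 .
\end{equation}

Sensor $j$ reports independent draws $\theta_j^{(1)},\dots,\theta_j^{(N)}$ from $\pi_j$. A \emph{fusion rule} maps the $M$ clouds, possibly at random, to a probability measure $\hat\pi$. It sees neither the data nor the sensor models. For a class $\mathcal C$ of models we study
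\begin{equation}
\cR(\mathcal C)=\inf_{\text{rules}}\ \sup_{\mathcal C}\ \E\,\TV(\pi,\hat\pi),
\end{equation}
where $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We also use the Hellinger distance, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

For the minimax results $P$ is uniform on $\Theta=[0,1]^d$. A prior with a smooth positive density on the cube reduces to this case by a smooth change of variables. Fix $\beta>1$, $q=\lceil\beta\rceil$ and $\alpha\in[1,\infty]$, and fix a constant $K$ that is large in terms of $d$ and $\beta$. The \emph{sharpness} of a local posterior is the least $B_j\ge1$ such that the partial derivatives of $\ell_j=\log\rho_j$ of each order $1\le i\le q-1$ are bounded by $B_j^i$, and those of order $q-1$ are H\"older with exponent $\beta-q+1$ and constant $B_j^\beta$. It depends on $D_j$. We use three conditions, each for all $j$ and all $s,t\in\Theta$.
\begin{itemize}
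\item[(S)] Smoothness: $\E_t\exp\sqrt{B_j/K}\le K$.
\item[(I)] Joint identification: $M^{-1}\sum_jH^2(P_{j,s},P_{j,t})\ge|s-t|^2/K$.
\item[(T)] Tails: $\Prob_t(\rho_j(t)\le u)\le(Ku)^\alpha$ for $0<u<1/K$.
\end{itemize}
Let $\cS_\beta$ be the class of models satisfying (S), and $\cI_{\beta,\alpha}$ the class satisfying all three. The sensors may differ from one another, and no single sensor has to identify $\theta$. Condition (T) limits how often a sensor is confidently wrong. For $\alpha=1$ it follows from \eqref{eq:key} and so is no restriction. The bounded likelihoods of~\cite{miller} correspond to $\alpha=\infty$. We prove that the critical number of particles for $\cI_{\beta,\alpha}$ is $M^{\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\max\Big\{\frac1{2\alpha},\ \frac d{2\beta}\Big\}.
\end{equation}

\subsection{Measure Theoretic Description of the Rules}

Suppose that sensor $j$ supplies any approximation $\hat\pi_j=\hat\rho_jP$, computed from its own data and its own random numbers. The usual rule multiplies the $\hat\rho_j$. The \emph{calibrated product} is instead
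\begin{equation}\label{eq:product}
\hat\pi\ \propto\ P\prod_{j=1}^M\frac{\hat\rho_j}{\bar\rho_j},\qquad\bar\rho_j(t)=\E\hat\rho_j(t).
\end{equation}
Each approximate posterior is thus divided by its own average over data sets, in place of the prior. With no further assumption,
\begin{equation}\label{eq:add}
\E\,\TV^2(\pi,\hat\pi)\le2\sum_{j=1}^M\E H^2(\pi_j,\hat\pi_j).
\end{equation}
In general $\bar\rho_j$ depends on the model of sensor $j$. But if the particles are smoothed by a Markov kernel that preserves $P$, as in a histogram on a fixed partition, then $\bar\rho_j=1$ by \eqref{eq:key} and no model is needed. Higher order smoothing keeps this property up to a second order error, and gives the optimal rule for $\cS_\beta$.

Under (I) the full posterior is essentially determined by the average of the scores $\nabla\rho_j/\rho_j$. Noise in the estimated scores averages out, but their bias must be $o(M^{-1/2})$. The \emph{score rule} estimates the numerator and the reciprocal of the denominator from separate halves of each cloud. Let $n=\lfloor N/2\rfloor$, let $b$ be a bandwidth, and put $k=\lceil b^{-3}\rceil$. Let $\chi$ be a smooth probability density supported in the unit ball, whose volume is $v_d$. Let $r_{j,m}(t)$ be the distance from $t$ to its $m$th nearest neighbor among $\theta_j^{(n+1)},\dots,\theta_j^{(2n)}$. Define
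\begin{equation}\label{eq:GR}
G_j(t)=\frac1{nb^{d+1}}\sum_{i=1}^n(\nabla\chi)\Big(\frac{t-\theta_j^{(i)}}b\Big),\qquad
R_j(t)=\frac{n+1}k\sum_{l=1}^qw_l\,v_d\min\{r_{j,lk}(t),b\}^d,
\end{equation}
where the weights solve
\begin{equation}\label{eq:weights}
\sum_{l=1}^qw_l\,\frac{\Gamma(lk+1+i/d)}{\Gamma(lk)\,k^{1+i/d}}=\one\{i=0\},\qquad i=0,\dots,q-1.
\end{equation}
The rule finds an approximate zero $\hat\theta$ of $\Psi=M^{-1}\sum_jG_jR_j$, reads off the slope $-\hat I$ of $\Psi$ there, and returns $\mathcal N(\hat\theta,(M\hat I)^{-1})$. Pseudo-code is in Appendix~\ref{sec:code}.

The point of the construction is that the numerator may be smoothed heavily at no cost in bias. For any function $\varphi$ with $\int\varphi=0$, identity \eqref{eq:key} gives
\begin{equation}
\E_t\Big[\frac{\int\varphi\rho_j}{\rho_j(t)}\Big]=\E\int\varphi\rho_j=\int\varphi=0 .
\end{equation}
At the true parameter, only $R_j$ contributes bias. The spacing of the particles contributes about $N^{-\beta/d}$, and sensors with no particle near the truth contribute about $N^{-\alpha}$. Comparing both with $M^{-1/2}$ gives \eqref{eq:gamma}. Our lower bounds show that no rule avoids either threshold.

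\subsection{Relation to Simulated Scores and Missing Data}

That the posterior averages to the prior is the basis of simulation-based calibration~\cite{talts}, where it serves as a diagnostic. Estimating a score by a derivative times an independent reciprocal comes from the method of simulated scores~\cite{hajivassiliou}. There the model is known and can be simulated at any parameter, whereas here only posterior draws are available. Spacings were used to estimate reciprocal densities in~\cite{lewbel}, and weights like \eqref{eq:weights} cancel nearest neighbor bias in~\cite{berrett}. The condition $N\gg\sqrt M$ is familiar from simulated maximum likelihood~\cite{lee} as a property of one estimator. Here it is a limit on all fusion rules.

Two of our lower bounds use standard hypercube constructions~\cite{tsybakov}. The third turns fusion into a selection problem in the sense of Manski~\cite{manski}. A fraction of about $N^{-\alpha}$ of the measurements is replaced by false detections, at rates that depend on the measurement. Moment matching, as in~\cite{lepski}, then hides these rates from the particles.

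\section{Applications}

\subsection{Set-up}

We work out three examples analytically. The first shows that the denominator in \eqref{eq:product} is needed. The other two are versions of the orbit determination and tracking problems considered in~\cite{miller}.

\subsection{Failure of the Usual Product on Two Sensors}

Let $\theta$ be uniform on an $m\times m$ grid. One sensor observes its row and the other its column, so $\pi=\delta_\theta$. Suppose both approximations leak mass to the same fixed point $s$, that is, $\hat\pi_j=(1-\varepsilon)\pi_j+\varepsilon\delta_s$. Then $H^2(\pi_j,\hat\pi_j)\le2\varepsilon$. If $\theta\ne s$, the usual product gives $s$ an unnormalized weight of at least $\varepsilon^2$, and gives $\theta$ at most $m^{-2}$. Its error tends to one as $m\to\infty$, however small $\varepsilon$ is. The calibrated product has $\E\,\TV^2\le8\varepsilon$ for every $m$.

\subsection{Orbit Determination with Many Sensors}

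Let $\theta$ be an initial state in a six-dimensional box, and let $D_j$ be $F_j(\theta)$ plus Gaussian noise with a fixed nonsingular covariance. Suppose that the $F_j$ and their derivatives of each order are bounded uniformly in $j$, and that $M^{-1}\sum_j|F_j(s)-F_j(t)|^2\ge c|s-t|^2$. Then (I) holds. Also $B_j\le C(1+|D_j|)$ and $\rho_j\ge e^{-dB_j}$, so (S) and (T) hold for all finite $\beta$ and $\alpha$. By Theorem~\ref{thm:main}, $N=M^\varepsilon$ particles per sensor suffice as $M\to\infty$, for every $\varepsilon>0$.

Compare this with any method that only reweights and resamples the pooled particles. Since $\ell_j$ is $\sqrt dB_j$-Lipschitz and $\int\rho_j=1$, we have $\rho_j\le CB_j^d$. The expected number of pooled particles within $r$ of $\theta$ is therefore at most $CMNr^d$. By Lemma~\ref{lem:contract}, $\pi$ concentrates within $r=M^{-1/2}\log M$ of $\theta$. Such a method thus needs $N\ge cM^{d/2-1}/\log^dM$, which is nearly $M^2$ for orbits.

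\subsection{Multiple Sensor Sequential Tracking}\label{sec:track}

Let $\theta=(x_1,\dots,x_T)$ be a Markov chain in $[0,1]^d$ with known law $P$. Given the path, sensor $j$ observes independent $y_{j,t}$ with positive densities $p_{j,t}(y\mid x_t)$. Each sensor runs its own bootstrap filter with $N$ particles and multinomial resampling, and receives no feedback. At each time it reports its predicted particles and an equally weighted resample of size $N$, drawn independently of the resample that continues the filter.

Divide the cube into cells of side $h$. Let $n^-_{j,t}(x)$ and $n^+_{j,t}(x)$ count the predicted and resampled particles in the cell of $x$. With $0/0=0$, set
\begin{equation}\label{eq:trackrule}
\hat\pi(dx_{1:T})\ \propto\ P(dx_{1:T})\prod_{j=1}^M\prod_{t=1}^T\frac{n^+_{j,t}(x_t)}{n^-_{j,t}(x_t)} .
\end{equation}
This is a particle version of the classical quotient of updated by predicted estimates~\cite{barshalom}. Under a Lipschitz condition on the model, Theorem~\ref{thm:track} with $h\approx N^{-1/(d+2)}$ gives
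\begin{equation}
\E\,\TV^2(\pi,\hat\pi)\le C\,MT\,N^{-2/(d+2)}
\end{equation}
for the posterior of the whole trajectory. The bound includes the errors of the local filters. Even for one filter, the standard bounds for fixed data grow exponentially in $T$~\cite{law} unless a mixing condition is imposed~\cite{delmoral}.

\section{Discussion}

The core requirement of cross-pollination can be dropped at a price that is polynomial in the number of sensors, and we have found the degree of the polynomial. Theorem~\ref{thm:main}(c) also describes what happens when the clouds are too small. For $\alpha=1$, $\beta\ge d$ and $M$ polynomial in $N$, the best attainable error in $\theta$ stalls near $1/N$ once $M$ exceeds $N^2$. In the worst case, further sensors are then wasted unless the clouds grow too.

The results have limits. They average over data from the model, so unlike the bounds of~\cite{miller,wang} they say nothing about an arbitrary fixed data set or a misspecified sensor. Theorems~\ref{thm:smooth} and~\ref{thm:main} assume exact independent local draws. Their constants depend on $d$ and $K$ and may be large, and we have not tested the rules numerically. The threshold in Theorem~\ref{thm:main} is located only up to a factor $M^{o(1)}$, and the lower bounds concern rules that receive nothing but particles.

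It would be useful to treat Markov chain output, unbounded parameter spaces, and networks that identify some directions much better than others. The last case should interpolate between the first two rows of the table.

\appendix
\section{Theory}

We use these standard facts~\cite{tsybakov}. The affinity $\int\sqrt{d\mu\,d\nu}=1-H^2/2$ is multiplicative over products, $H^2$ is convex, and $\TV^2\le1-(1-H^2/2)^2\le H^2$. For $0\le f\le1$ and a binomial variable $X$ with positive mean,
\begin{equation}\label{eq:facts}
\mu(f)\le2\nu(f)+2H^2(\mu,\nu),\qquad \E\sqrt{X/\E X}\ge1-\frac1{2\E X}.
\end{equation}
The first follows from $u\le2v+2(\sqrt u-\sqrt v)^2$, and the second from $\sqrt u\ge1+(u-1)/2-(u-1)^2/2$. We also quote Rosenthal's inequality, with the constant from~\cite{jsz}.

\begin{lemma}\label{lem:ros}
There is an absolute $C$ such that, for independent centered real $X_j$ and $p\ge2$,
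\[
\Big\|\sum_jX_j\Big\|_p\le Cp\Big[\Big(\sum_j\E X_j^2\Big)^{1/2}+\Big(\sum_j\E|X_j|^p\Big)^{1/p}\Big].
\]
\end{lemma}

Let $\E_0$ denote expectation when the $D_j$ are independent with their marginal laws. It agrees with $\E$ on functions of one sensor's data and particles. Put $L=\prod_j\rho_j$ and $Z=\int L\,dP$. Then $\pi=LP/Z$, and $\E F=\E_0[ZF]$ for every function $F$ of the data and particles. Constants $c,C$ depend only on $d,\beta,\alpha,K$ and the fixed exponents in a statement. Notation introduced inside a proof is local to it.

\subsection{Addition of Errors}

\begin{theorem}\label{thm:add}
Assumptions: $\Theta$ and $P$ are arbitrary. Each $\hat\rho_j\ge0$ is computed from $D_j$ and independent random numbers, and $\bar\rho_j\ge\E\hat\rho_j$ is a deterministic function. Let $\hat\pi\propto P\prod_j\hat\rho_j/\bar\rho_j$, where $0/0=0$ and $\hat\pi$ is arbitrary if the product has integral zero. Then
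\begin{equation}\label{eq:addgen}
\E\,\TV^2(\pi,\hat\pi)\le2\sum_{j=1}^M\Big(1-\E\int\sqrt{\rho_j\hat\rho_j/\bar\rho_j}\,dP\Big).
\end{equation}
If $\bar\rho_j=\E\hat\rho_j$, then \eqref{eq:add} holds.
\end{theorem}

\begin{proof}
Put $\hat L=\prod_j\hat\rho_j/\bar\rho_j$ and $\hat Z=\int\hat L\,dP$. By independence, $\E_0\hat Z\le1$. Let $a_j(t)=\E\sqrt{\rho_j(t)\hat\rho_j(t)/\bar\rho_j(t)}$, which lies in $[0,1]$ by Cauchy--Schwarz. If $\mathcal A$ is the affinity of $\pi$ and $\hat\pi$, then
\[
\int\prod_ja_j\,dP=\E_0\int\sqrt{L\hat L}\,dP=\E_0\big[\mathcal A\sqrt{Z\hat Z}\big]
\le\sqrt{\E_0[Z\mathcal A^2]\,\E_0\hat Z}\le\sqrt{\E\mathcal A^2}.
\]
Hence $\E\,\TV^2\le1-(\int\prod_ja_j\,dP)^2\le2\sum_j\int(1-a_j)\,dP$. If $\bar\rho_j=\E\hat\rho_j$, then at each $t$,
\[
\E\big(\sqrt{\rho_j}-\sqrt{\hat\rho_j}\big)^2=1-2a_j\sqrt{\bar\rho_j}+\bar\rho_j\ge1-a_j^2\ge1-a_j .\qedhere
\]
\end{proof}

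\subsection{Smooth Sensors}

Fix a $C^\infty$ function $\phi$ with $|\phi|\le1$ that vanishes outside the unit cube, is nonzero almost everywhere inside it, and changes sign under $t_1\mapsto1-t_1$. When $1/h$ is an integer, divide $\Theta$ into cells $A$ of side $h$ and let $\phi_A$ be $\phi$ rescaled to $A$.

\begin{theorem}\label{thm:smooth}
For all $M,N\ge1$,
\[
c\min\big\{1,\sqrt MN^{-\beta/(2\beta+d)}\big\}\le\cR(\cS_\beta)\le C\min\big\{1,\sqrt MN^{-\beta/(2\beta+d)}\big\}.
\]
The upper bound is attained by Algorithm~\ref{alg:product}.
\end{theorem}

\begin{proof}
Let $h=1/\lceil N^{1/(2\beta+d)}\rceil$ and $\varepsilon=h^{2\beta}+(Nh^d)^{-1}\le CN^{-2\beta/(2\beta+d)}$.

\emph{Upper bound.} Let $\Pi(t,s)$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $q$ on each cell. It is bounded by $Ch^{-d}$ and vanishes unless $s$ and $t$ share a cell. Drop the index $j$. Put $\tilde\rho(t)=N^{-1}\sum_i\Pi(t,\theta^{(i)})$ and $\hat\rho=\tilde\rho_+$. Since $\Pi$ preserves constants, \eqref{eq:key} gives $\E\tilde\rho(t)=1$.

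Both $(\sqrt{\hat\rho}-\sqrt\rho)^2$ and the negative part $\tilde\rho_-$ are at most
\[
V=\min\{(\tilde\rho-\rho)^2/\rho,\ |\tilde\rho|+\rho\}.
\]
Suppose $Bh\le1$. On the cell of $t$, the function $\rho/\rho(t)$ is then bounded by $C$ and is within $C(Bh)^\beta$ of its Taylor polynomial. Given the data, $\tilde\rho(t)$ therefore has bias at most $C\rho(t)(Bh)^\beta$ and variance at most $C\rho(t)/(Nh^d)$. If $Bh>1$ we use the second term in $V$. By \eqref{eq:key} and (S),
\[
\E V(t)\le Ch^{2\beta}\E_tB^{2\beta}+\frac C{Nh^d}+C\sup_s\Prob_s(Bh>1)\le C\varepsilon .
\]
Thus $1\le\E\hat\rho(t)\le1+C\varepsilon$ and $\E\sqrt{\rho(t)\hat\rho(t)}\ge1-C\varepsilon$. Apply \eqref{eq:addgen} with the constant $\bar\rho_j=1+C\varepsilon$, which cancels on normalizing. This gives $\E\,\TV^2\le CM\varepsilon$.

\emph{Lower bound.} Let $\delta=c_1\min\{h^\beta,M^{-1/2}\}$ with $c_1$ small. Let $D_j=(\omega_{j,A})_A$ be marginally a vector of independent uniform signs, and let $\rho_j=1+\delta\sum_A\omega_{j,A}\phi_A$. This model is in $\cS_\beta$. Put $f_A=\operatorname{sign}\phi_A$, $Y_A=\int Lf_A$ and $S_A=\sum_j\omega_{j,A}$. Let $\sigma_A\in\{\pm1\}$ be the sign of $\hat\pi(f_A)$. The $f_A$ are nonzero on disjoint sets, so
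\begin{equation}\label{eq:lb}
\E\,\TV(\pi,\hat\pi)\ge\frac12\sum_A\E_0|Y_A-Z\hat\pi(f_A)|\ge\frac14\sum_A\E_0\big(|Y_A|-\sigma_AY_A\big).
\end{equation}
On $A$, the remainder $L-1-\delta S_A\phi_A$ has second moment at most $(1+\delta^2)^M-1-M\delta^2\le(M\delta^2)^2$ under $\E_0$. Since $\int f_A=0$,
\[
\E_0\big|Y_A-h^d\delta\|\phi\|_1S_A\big|\le h^dM\delta^2 .
\]
The second and fourth moments of $S_A$ give $\E_0|S_A|\ge\sqrt{M/3}$.

Let $\bar\omega_j$ be the conditional mean of $\omega_{j,A}$ given cloud $j$ and the other signs of sensor $j$. Under $\E_0$ these are independent and centered. Fix the other signs, and let $p_\pm$ be the densities of the cloud when $\omega_{j,A}=\pm1$. The second moment of $\bar\omega_j$ is then
\[
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le CN\delta^2h^d\le Cc_1^2 .
\]
Hence $\E_0\sigma_AS_A\le\E_0|\sum_j\bar\omega_j|\le Cc_1\sqrt M$. There are $h^{-d}$ cells and $M\delta^2\le c_1\delta\sqrt M$. For small $c_1$, the right side of \eqref{eq:lb} is therefore at least $c\delta\sqrt M$.
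\end{proof}

\subsection{Jointly Identifying Sensors}

In this subsection $M$ is large. By (S) we may fix $\bar B=C\log^2M$ so that the events $\cG_j=\{B_j\le\bar B\}$ satisfy
\begin{equation}\label{eq:good}
\sup_t\E_t\big[B_j^2\one_{\cG_j^c}\big]\le M^{-3}.
\end{equation}
We prove three lemmas for the upper bound and two for the lower bound.

\begin{lemma}\label{lem:contract}
Assume \textup{(S)} and \textup{(I)}. Let $J$ contain each sensor independently with probability $\lambda\in(0,1]$, and let $\theta'$ be drawn from the posterior given the data of the sensors in $J$. Then
\[
\Prob(|\theta'-\theta|>r)\le M^{-2}+CM^{2d}\exp\big(-\lambda Mr^2/(2K)\big).
\]
\end{lemma}

\begin{proof}
Let $L_J=\prod_{j\in J}\rho_j$ and $Z_J=\int L_J$. Outside an event of probability $M^{-2}$, all the $\cG_j$ with $j\in J$ hold. Then $\log L_J$ is $M^2$-Lipschitz, so $Z_J\ge cM^{-2d}\sup L_J$. The remaining probability is at most
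\[
\E_0\iint_{|s-t|>r}\frac{L_J(s)L_J(t)}{Z_J}\prod_{j\in J}\one_{\cG_j}\,ds\,dt
\le CM^{2d}\iint_{|s-t|>r}\E_0\sqrt{L_J(s)L_J(t)}\,ds\,dt .
\]
The last integrand equals $\prod_j(1-\lambda H^2(P_{j,s},P_{j,t})/2)$. Now apply (I).
\end{proof}

\begin{lemma}\label{lem:recip}
Fix the data of one sensor, with $Bb\le1$, and a point $t$ at distance at least $b$ from the boundary. Suppose $C\le k\le n/q$, and put $z=k/(n\rho(t)b^d)$. Write $X=\rho(t)R(t)$ and $Y=G(t)/\rho(t)$. With expectations over the particles only, and for integers $1\le p\le k$,
\begin{gather*}
|\E X-1|\le C\min\{1,z^{\beta/d}\},\qquad \E(X-1)^2\le C/k+C\min\{1,z^{2/d}\},\\
\|X\|_p\le C\min\{1,1/z\},\qquad \E|Y-\E Y|^2\le Czb,\qquad\|Y\|_p\le C(1+z)/b .
\end{gather*}
\end{lemma}

\begin{proof}
As $k\to\infty$, the matrix in \eqref{eq:weights} tends to the invertible Vandermonde matrix $(l^{1+i/d})$. So the weights exist and are bounded. Let $F(r)$ be the posterior mass of the ball of radius $r$ about $t$. Put $u_0=\rho(t)v_db^d$, and define $\Phi$ on $[0,1]$ by $\Phi(F(r))=\rho(t)v_d\min\{r,b\}^d$. We claim that there are $c_0=1$ and $|c_i|\le C$ such that, for all $u\in[0,1]$,
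\begin{equation}\label{eq:Phi}
\Big|\Phi(u)-u\sum_{i<q}c_i(u/u_0)^{i/d}\Big|\le Cu(u/u_0)^{\beta/d},\qquad |\Phi(u)-u|\le Cu(u/u_0)^{1/d},
\end{equation}
and $\Phi(u)\le\min\{Cu,u_0\}$.

For $0\le y\le1$ write $F(by)=u_0y^dg(y)$, where $g(y)$ is the average of $\rho(t+byv)/\rho(t)$ over $|v|\le1$. Since $Bb\le1$, we have $c\le g\le C$, and the H\"older norm of $g$ of order $\beta$ is bounded. Also $g(0)=1$. Let $s(y)=yg(y)^{1/d}$. Differentiating $u_0s^d=F(by)$ shows that $(s/y)^{d-1}s'$ is a spherical average of $\rho/\rho(t)$, so $s'\ge c$. Hence the inverse function $y(s)$, and with it $1/g(y(s))$, has bounded H\"older norm of order $\beta$. For $u=u_0s^d\le F(b)$ we have $\Phi(u)=u/g(y(s))$, and Taylor's theorem gives the claim. For $u>F(b)$ we have $\Phi(u)=u_0\le Cu$, and the claim is immediate.

Now $X=\frac{n+1}k\sum_lw_l\Phi(U_l)$, where $U_l=F(r_{lk})$ has the $\mathrm{Beta}(lk,n+1-lk)$ law. Thus
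\[
\E U_l^e=\frac{\Gamma(lk+e)\,\Gamma(n+1)}{\Gamma(lk)\,\Gamma(n+1+e)},\qquad\|U_l\|_p\le\frac{Ck}n,\qquad\operatorname{Var}U_l\le\frac{Ck}{n^2}.
\]
By \eqref{eq:weights}, $\frac{n+1}k\sum_lw_l\E U_l^{1+i/d}=\one\{i=0\}$ for $i<q$. Since $k/(nu_0)=z/v_d$, the three bounds on $X$ follow from the claim.

Finally, $Y$ is a sum of $n$ independent terms of size at most $Cz/(kb)$. The number of nonzero terms is at most a binomial variable with mean at most $Ck/z$, whose $L^p$ norm is at most $C(k/z+p)$. This gives the bound on $\|Y\|_p$, and a variance of at most $Cz/(kb^2)\le Czb$.
\end{proof}

Put
\[
a=\min\{\alpha,\beta/d\}=\frac1{2\gamma},\qquad\sigma=\tfrac12\min\{1,\beta-1\},\qquad\zeta=\frac k{nb^d}.
\]
The \emph{grid} is $M^{-1/\sigma}\mathbb Z^d$. For a fixed $\nu\in(0,\gamma]$ we work in the range
\begin{equation}\label{eq:range}
M^\nu\le N\le M^{\gamma+1},\qquad M^{-c_*}\le b\le(\log M)^{-C_*},
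\end{equation}
with $c_*$ small and $C_*$ large. We write $U\lesssim V$, or $U=\tilde O(V)$, if $|U|\le(\log M)^CV$ with $C$ independent of $C_*$. The choice of $c_*$ and $C_*$ ensures
\[
\bar Bb\le1,\quad \lceil\log M\rceil\le k\le\min\{n/q,M\},\quad\max\{\zeta^a,\zeta^{1/d},M^{-1/2}\}\le b^2,\quad\sqrt kN^{-\beta/(2\beta+d)}\le b .
\]

\begin{lemma}\label{lem:score}
Assume \textup{(S)}, \textup{(I)}, \textup{(T)} and \eqref{eq:range}. Condition on a value of $\theta$ at distance at least $3b$ from the boundary. Put $s_j=\nabla\ell_j(\theta)$, $\bar s=M^{-1}\sum_js_j$ and $I=M^{-1}\sum_j\E_\theta s_js_j^\top$. The eigenvalues of $I$ lie in $[c,C]$. With probability at least $1-C/M$ we have $|\bar s|\le CM^{-1/2}\log M$ and, for all $|t-\theta|\le b$,
\begin{align}
\big|M^{-1}\nabla\log L(t)-\bar s+I(t-\theta)\big|&\lesssim b^\sigma\big(M^{-1/2}+|t-\theta|\big),\label{eq:true}\\
\big|\Psi(t)-\bar s+I(t-\theta)\big|&\lesssim b^\sigma\big(M^{-1/2}+|t-\theta|\big)+\zeta^a\quad\text{if $t$ is on the grid.}\label{eq:est}
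\end{align}
\end{lemma}

\begin{proof}
\emph{Preliminaries.} The functions $t\mapsto\E_0\nabla\rho_j(t)$ and $I_j(t)=\E_0[\rho_j\nabla\ell_j\nabla\ell_j^\top(t)]$ are continuous. Indeed, dominated convergence applies on $\{B_j\le x\}$, and by (S) the rest tends to zero uniformly in $t$ as $x\to\infty$. Integrating along segments and using \eqref{eq:key} gives $\E_0\nabla\rho_j(t)=0$. By \eqref{eq:good},
\begin{equation}\label{eq:zero}
\big|\E_0[\one_{\cG_j}\nabla\rho_j(t)]\big|\le CM^{-3}\quad\text{for all }t.
\end{equation}
By Jensen's inequality, $H^2(P_{j,\theta},P_{j,\theta+v})\le\frac14\int_0^1v^\top I_j(\theta+uv)v\,du$. Letting $v\to0$ in (I) shows that the eigenvalues of $I$ are at least $4/K$. The upper bound follows from (S).

Fix $t$ with $|t-\theta|\le b$ and drop the index $j$. Let $\bar G=\E[G(t)\mid D]$, which is a weighted average of $\nabla\rho$ over the ball of radius $b$ about $t$. On $\cG$, smoothness gives
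\begin{equation}\label{eq:taylor}
\frac{\bar G}{\rho(t)}=s+\tilde O(b^{2\sigma}),\qquad1-\frac{\rho(t)}{\rho(\theta)}=-s^\top(t-\theta)+\tilde O(b^{2\sigma}|t-\theta|).
\end{equation}
On $\cG$ we also have $z\le C\zeta/\rho(\theta)$. For a fixed finite $e\in(0,\alpha]$, condition (T) then gives
\begin{equation}\label{eq:tail}
\E_\theta\big[\one_\cG\min\{1,z^e\}\big]\le\int_0^1\min\{1,C\zeta^e/y\}\,dy\lesssim\zeta^e .
\end{equation}

\emph{Mean.} Let $\xi=\one_\cG\,(G(t)R(t)-s)=\one_\cG(XY-s)$, with $X,Y$ as in Lemma~\ref{lem:recip}. They are independent given the data. By that lemma, \eqref{eq:tail} with $e=a$, and \eqref{eq:zero} at $\theta$,
\[
\E_\theta\xi=\E_\theta[\one_\cG\bar G/\rho(t)]+\tilde O(\zeta^a+M^{-3}).
\]
By \eqref{eq:key} and \eqref{eq:zero}, $\E_\theta[\one_\cG\bar G/\rho(\theta)]=\E_0[\one_\cG\bar G]=O(M^{-3})$. Subtracting this and using \eqref{eq:taylor} and \eqref{eq:good},
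\begin{align*}
\E_\theta\xi&=\E_\theta\Big[\one_\cG\frac{\bar G}{\rho(t)}\Big(1-\frac{\rho(t)}{\rho(\theta)}\Big)\Big]+\tilde O(\zeta^a+M^{-3})\\
&=-\E_\theta[ss^\top](t-\theta)+\tilde O\big(b^{2\sigma}|t-\theta|+\zeta^a+M^{-3}\big).
\end{align*}

\emph{Fluctuation.} With $\bar Y=\bar G/\rho(t)$, write $XY-s=X(Y-\bar Y)+\bar Y(X-1)+(\bar Y-s)$. On $\cG$ the conditional second moments of the three terms are at most $Cb$, $\tilde O(1/k+\min\{1,z^{1/d}\})$ and $\tilde O(b^{4\sigma})$. By \eqref{eq:tail}, $\E_\theta|\xi|^2\lesssim b^{2\sigma}$. Lemma~\ref{lem:recip} also gives $\|\xi\|_p\le C/b$ for $p=\lceil\log M\rceil$. Lemma~\ref{lem:ros}, applied to each coordinate, yields
\[
\Big\|M^{-1}\sum_j(\xi_j-\E_\theta\xi_j)\Big\|_p\lesssim b^\sigma M^{-1/2}+(bM)^{-1}\lesssim b^\sigma M^{-1/2}.
\]
A random variable exceeds $e^x$ times its $L^p$ norm with probability at most $M^{-x}$. A union bound over the at most $CM^{d/\sigma}$ grid points and the events $\cG_j^c$ proves \eqref{eq:est}.

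The same computation with $\xi=\one_\cG(\nabla\ell(t)-s)$ and $\bar G=\nabla\rho(t)$ has no particle errors, and proves \eqref{eq:true} on the grid. Between grid points $M^{-1}\nabla\log L$ changes by $\tilde O(M^{-2})$, so \eqref{eq:true} holds throughout the ball. The bound on $\bar s$ follows from \eqref{eq:zero} and Lemma~\ref{lem:ros} applied to the centered $\one_{\cG_j}s_j$, which have bounded variance and size at most $C\bar B$.
\end{proof}

For the lower bounds we choose the model at random, independently of $\theta$, and include that choice in $\Prob$. An estimator is any randomized function of the particles, and the limits are uniform over estimators. The \emph{base sensor} reports $d$ independent bits. When $\theta=t$, bit $i$ equals $x$ with probability $e_x(t_i)$, where $e_1(u)=(1+u)/3$ and $e_0=1-e_1$.

\begin{lemma}\label{lem:warp}
Let $N\le M^\nu$ with $\nu<d/(2\beta)$. There is a random model in $\cI_{\beta,\infty}$ under which $\Prob(|\hat\theta-\theta|\le M^{-1/2}\log M)\to0$ for every estimator $\hat\theta$.
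\end{lemma}

\begin{proof}
Take $1/h=\lfloor(\sqrt M/\log^2M)^{1/\beta}\rfloor$ and $\delta=h^\beta$. Let the $\omega_A$ be independent and uniform on $[-1,1]$. Define
\[
W_\omega(t)=\Big(t_1+\delta\sum_A\omega_A\phi_A(t),\ t_2,\dots,t_d\Big).
\]
Its derivative is within $O(h^{\beta-1})$ of the identity, and it maps each cell onto itself. Let every sensor be the base sensor evaluated at $W_\omega(\theta)$. Since $\phi$ is odd, each outcome $x\in\{0,1\}^d$ has marginal probability $2^{-d}$, and $\rho(t)=2^d\prod_ie_{x_i}(W_\omega(t)_i)$. The sharpness is bounded, $\rho\ge(2/3)^d$, and $W_\omega$ is bi-Lipschitz. So the model is in $\cI_{\beta,\infty}$.

Let $u=W_\omega(\theta)$, and let $A$ be the cell of $u$. We change the joint law twice. First make $u$ uniform and independent of $\omega$, with $\theta=W_\omega^{-1}(u)$. This costs $O(h^{\beta-1})$ in total variation. Next, given the data, draw the particles as if $\omega_A$ were zero. Each particle's law moves by at most $C\delta^2h^d$ in $H^2$, so this costs at most $C(MN\delta^2h^d)^{1/2}\to0$.

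After these changes, $\omega_A$ is independent of $u$ and the particles. Moreover $\theta_1=u_1-\delta\omega_A\phi_A(u)+O(\delta h^{\beta-1})$. The probability in question is therefore at most
\[
o(1)+\E\min\Big\{1,\frac{\delta^{-1}M^{-1/2}\log M+Ch^{\beta-1}}{|\phi_A(u)|}\Big\}.
\]
The numerator tends to zero. The denominator has a fixed law and is almost surely nonzero, so the bound tends to zero.
\end{proof}

\begin{lemma}\label{lem:ghost}
Let $\alpha<\infty$, $0<\nu<\nu'$ and $N\le M^\nu$. There is a random model in $\cI_{\beta,\alpha}$ under which $\Prob(|\hat\theta-\theta|\le M^{-\alpha\nu'})\to0$ for every estimator $\hat\theta$.
\end{lemma}

\begin{proof}
It suffices to treat $d=1$. For larger $d$, append independent base bits for the other coordinates, which makes the posteriors products and reveals nothing about $\theta_1$.

\emph{Construction.} Put
\[
\eta=M^{-(\nu+\nu')/2},\qquad p=\eta^{\alpha-1}e^{-(\log M)^{7/8}},\qquad\delta=p\eta,\qquad\Lambda=(\log M)^{3/2}.
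\]
Let $m=\lceil4/(\nu'-\nu)\rceil$, so that $(N\eta)^{m+1}\le M^{-2}$. Below, $x\in\{0,1\}$ and $l\in\{1,\dots,m+2\}$. Let $f$ be the probability density proportional to $e^{-\Lambda u}$ on $[0,1]$. Define
\[
p'=2p\sum_l(1/l-\eta),\qquad\bar e_x=\int e_x(1-p'f),\qquad\tau_x=e_x(1-p'f)/\bar e_x .
\]
Draw $y=(y_{x,i})$, $0\le i\le m$, uniformly from $[-c,c]^{2m+2}$. Define $\lambda_x(l)$ by
\[
\sum_l(\lambda_x(l)-1)(1/l-\eta)=0,\qquad\sum_l(\lambda_x(l)-1)\,l^i=y_{x,i}\quad(0\le i\le m).
\]
After one row operation this is a fixed Vandermonde system. So $\lambda_x(l)\in[1/2,3/2]$ if $c$ is small. Put $\mu_{x,i}=\sum_l\lambda_x(l)l^i$. Every sensor has the following outcomes.
\begin{center}
\begin{tabular}{lll}
\hline
Outcome & Marginal probability & Posterior density\\
\hline
detection $x$ & $\bar e_x-\delta\mu_{x,0}$ & $\tau_x$\\
false detection $(x,l)$ & $p\lambda_x(l)/l$ & $(1-l\eta)f+l\eta\tau_x$\\
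\hline
\end{tabular}
\end{center}
The posteriors average to $p'f+\sum_x\bar e_x\tau_x=1$. So this is a valid model, whose likelihood is the product of the last two columns.

\emph{Membership.} The function $p'f$ and its first $q$ derivatives tend to zero uniformly. Detections therefore have bounded sharpness and posterior densities bounded below, and they alone give (I). A false detection has $\rho\ge c\eta$ and $|\rho^{(i)}|\le C\Lambda^i\rho$ for $i\le q$, so $B\le C\Lambda$. Its probability given $\theta$ is at most $Cp\Lambda$. Since $p\Lambda e^{\sqrt{C\Lambda}}\to0$, condition (S) holds. For $u<1/K$, only false detections contribute to $\Prob_t(\rho(t)\le u)$. By \eqref{eq:key} this probability is at most $Cpu\one\{u\ge c\eta\}\le u^\alpha$, so (T) holds.

\emph{What the particles reveal.} With probability tending to one, $\theta\ge(\log M)^{-1/4}$. We restrict to this event, on which $f(\theta)\le M^{-2}$. Define $\Xi=(\Xi_{x,i})$ by
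\[
\Xi_{x,0}=(\bar e_x-\delta\mu_{x,0})\tau_x(\theta),\qquad\Xi_{x,i}=\mu_{x,i}\tau_x(\theta)\quad(1\le i\le m).
\]
Given $(\theta,y)$, detection $x$ has probability $\Xi_{x,0}$, and false detection $(x,l)$ has probability $\delta\lambda_x(l)\tau_x(\theta)+O(M^{-2})$. Expand
\[
\big(f+l\eta(\tau_x-f)\big)^{\otimes N}=\sum_{i\ge0}(l\eta)^i\Delta_{x,i},\qquad\Delta_{x,0}=f^{\otimes N},\qquad\|\Delta_{x,i}\|_1\le(2N)^i .
\]
Up to $O(M^{-2})$ in $L^1$, the density of one cloud is then
\[
\sum_x\Xi_{x,0}\,\tau_x^{\otimes N}+(1-\Xi_{0,0}-\Xi_{1,0})f^{\otimes N}+\delta\sum_x\sum_{i=1}^m\eta^i\,\Xi_{x,i}\,\Delta_{x,i}.
\]
This depends on $(\theta,y)$ only through $\Xi$. Hence the law of all $M$ clouds given $(\theta,y)$ is within $O(1/M)$ in total variation of their law given $\Xi$. Up to that error, $\hat\theta$ and $\theta$ are independent given $\Xi$.

\emph{What remains unknown.} For fixed $\theta$, the map $y\mapsto\Xi$ is affine with determinant of size $\delta^2(\tau_0(\theta)\tau_1(\theta))^{m+1}$. So $(\theta,\Xi)$ has density at most $C\delta^{-2}$. The pair $(\Xi_{0,0},\Xi_{1,0})$ lies within $C\delta$ of the curve $(\bar e_0\tau_0,\bar e_1\tau_1)$, which has bounded length, and the other coordinates of $\Xi$ are bounded. Thus $\Xi$ lies in a set of volume at most $C\delta$. Integrating first over $\theta$ gives, for every $r$,
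\[
\Prob(|\hat\theta-\theta|\le r)\le o(1)+C\delta^{-2}\cdot C\delta\cdot2r .
\]
Finally $M^{-\alpha\nu'}/\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Assumptions: $\beta>1$, $\alpha\in[1,\infty]$, and $\gamma$ is given by \eqref{eq:gamma}. Then:
\begin{enumerate}
\item[(a)] For all $M\ge3$ and $N\ge1$,
\[
\cR(\cI_{\beta,\alpha})\le C(\log M)^C\max\{M^\gamma/N,\ 1/M\}^c .
\]
\item[(b)] If $N\le M^{\gamma-\varepsilon}$ for a fixed $\varepsilon\in(0,\gamma)$, then $\cR(\cI_{\beta,\alpha})\to1$ as $M\to\infty$.
\item[(c)] Let $\beta\ge\alpha d$ and $N=\lceil M^\nu\rceil$ with $0<\nu\le\gamma$. Some estimator is within $N^{-\alpha}(\log M)^C$ of $\theta$ with probability tending to one, uniformly over $\cI_{\beta,\alpha}$. For every $\varepsilon>0$ and every estimator, the worst-case probability of being within $N^{-\alpha-\varepsilon}$ tends to zero.
\end{enumerate}
\end{theorem}

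\begin{proof}
We first analyze Algorithm~\ref{alg:score} in the range \eqref{eq:range}. By Theorem~\ref{thm:smooth}, the measure from which the pilot $\tilde\theta$ is drawn has expected distance at most $C\sqrt kN^{-\beta/(2\beta+d)}\le Cb$ from the posterior given the sensors in $J$. Apply Lemma~\ref{lem:contract} with $\lambda=k/M$, noting that $kb^2\ge1/b$. It gives $|\tilde\theta-\theta|\le b/4$ with probability at least $1-Cb$. The parameter is within $3b$ of the boundary with probability at most $Cb$. So, outside an event of probability $Cb$, the pilot is accurate and the conclusions of Lemma~\ref{lem:score} hold.

Let $\theta^\circ=\theta+I^{-1}\bar s$, so that $|\theta^\circ-\theta|\le CM^{-1/2}\log M$. At the grid point nearest $\theta^\circ$, \eqref{eq:est} gives $|\Psi|\lesssim b^\sigma M^{-1/2}+\zeta^a$. The same bound holds at the minimizer $\hat\theta$. Using \eqref{eq:est} there gives
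\[
|I(\hat\theta-\theta^\circ)|\lesssim b^\sigma\big(M^{-1/2}+|\hat\theta-\theta^\circ|\big)+\zeta^a .
\]
For large $C_*$ the term $|\hat\theta-\theta^\circ|$ on the right can be absorbed. Inserting \eqref{eq:est} into the difference quotients that define $\hat I$ as well, we obtain
\begin{equation}\label{eq:final}
|\hat\theta-\theta^\circ|\lesssim b^\sigma M^{-1/2}+\zeta^a,\qquad\|\hat I-I\|\lesssim b^\sigma .
\end{equation}

(a) Discarding particles, we may assume $N\le M^{\gamma+1}$. Take $\nu=\gamma$ and
\begin{equation}\label{eq:b}
b=\max\big\{M^{-c_*},\ (M^\gamma/N)^{1/(d+3+2\gamma)}\big\}.
\end{equation}
If $b>(\log M)^{-C_*}$ the claim is trivial. Otherwise \eqref{eq:range} holds and $\zeta^a\le CbM^{-1/2}$. By \eqref{eq:final} and Pinsker's inequality, the output is within $\tilde O(b^\sigma)$ of $\pi^\circ=\mathcal N(\theta^\circ,(MI)^{-1})$ in total variation.

Consider the ball of radius $M^{-1/2}\log^2M$ about $\theta$. Integrating \eqref{eq:true} shows that the log densities of $\pi$ and $\pi^\circ$ differ on this ball by a constant plus $\tilde O(b^\sigma)$. The mass of $\pi^\circ$ outside the ball is $O(1/M)$. So is the expected mass of $\pi$, by Lemma~\ref{lem:contract} with $\lambda=1$. Hence $\E\,\TV(\pi,\hat\pi)\lesssim b^\sigma$, as required.

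(b) Given a rule, draw $\hat\theta$ from $\hat\pi$. Compare the masses that $\pi$ and $\hat\pi$ give to the ball of radius $r=M^{-1/2}\log M$ about $\theta$. By Lemma~\ref{lem:contract}, uniformly over the class,
\[
\E\,\TV(\pi,\hat\pi)\ge1-o(1)-\Prob(|\hat\theta-\theta|\le r).
\]
If $\gamma=d/(2\beta)$, apply Lemma~\ref{lem:warp} and $\cI_{\beta,\infty}\subset\cI_{\beta,\alpha}$. Otherwise $\gamma=1/(2\alpha)$, and we apply Lemma~\ref{lem:ghost} with exponents $\gamma-\varepsilon$ and $\gamma-\varepsilon/2$.

(c) Here $a=\alpha$ and $M^{-1/2}\le CN^{-\alpha}$. The first claim follows from \eqref{eq:final} with $b=(\log M)^{-C_*}$. The second is Lemma~\ref{lem:ghost} with both exponents slightly larger than $\nu$.
\end{proof}

\subsection{Particle Filters}

We need a sequential form of the subadditivity of $H^2$. It is a variant of an inequality of Jayram~\cite{jayram}, and we include a proof.

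\begin{lemma}\label{lem:chain}
Let $W_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $\E[W_t^2\mid\mathcal F_{t-1}]\le1$. Put $\epsilon_t=1-\E[W_t\mid\mathcal F_{t-1}]$ and $\mathcal E=\E\min\{1,\sum_{t\le T}\epsilon_t\}$. Then $1-\E\prod_{t\le T}W_t\le22\,\mathcal E$.
\end{lemma}

\begin{proof}
Note that $0\le\epsilon_t\le1$. Let $V_t=\prod_{s\le t}W_s$. Let $\tau$ be the first time that $V_t>2$ or $\sum_{s\le t}\epsilon_s>1$, and put $V^*=V_{\tau\wedge T}$. Then
\[
1-\E V^*=\E\sum_{t\le\tau\wedge T}V_{t-1}\epsilon_t\le4\mathcal E .
\]
Since $V_t^2$ is a supermartingale, $\E(V^*-1)^2\le2(1-\E V^*)\le8\mathcal E$. On $\{\tau\le T\}$ we have $V^*\le2(V^*-1)^2+2\one\{\sum_t\epsilon_t>1\}$. Therefore $\E V_T\ge\E V^*-\E[V^*\one\{\tau\le T\}]\ge1-22\mathcal E$.
\end{proof}

\begin{theorem}\label{thm:track}
Assumptions: those of Section~\ref{sec:track}. In addition, for each $j$ and $t$, the law $F_x$ of $(y_{j,t},x_{t+1})$ given $x_t=x$ satisfies $H(F_x,F_{x'})\le\Lambda|x-x'|$, where $x_{T+1}$ is taken constant. Then, for an absolute constant $C$, the rule \eqref{eq:trackrule} satisfies
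\[
\E\,\TV^2(\pi,\hat\pi)\le CMT\varepsilon,\qquad\varepsilon=d\Lambda^2h^2+\frac1{Nh^d}.
\]
\end{theorem}

\begin{proof}
Fix a sensor and drop its index. Its predicted particles $\xi_t^1,\dots,\xi_t^N$ are independent draws from a measure $\mu_t$. Here $\mu_1$ is the law of $x_1$, and $\mu_{t+1}$ mixes the transitions from the $\xi_t^i$ with weights proportional to $p_t(y_t\mid\xi_t^i)$. Let $\hat p_t(y)=N^{-1}\sum_ip_t(y\mid\xi_t^i)$. Let $A_t$ be the cell of $x_t$ and $n_t=n_t^-(x_t)$. Define
\[
W_t^2=\frac{\hat p_t(y_t)}{p_t(y_t\mid x_t)}\,\frac{n_t^+(x_t)}{n_t},\qquad\hat\rho(x)=\rho(x)\prod_tW_t^2 .
\]
As a function of the path, $\hat\rho$ is proportional to this sensor's factor in \eqref{eq:trackrule}.

\emph{Reduction to cell counts.} Let $\mathcal F_{t-1}$ be generated by the path, the sensor's history before time $t$, and $\xi_t$. If $n_t=0$ then $W_t=0$. Otherwise, write $p=p_t(\cdot\mid x_t)$ and let $\bar p$ be the average of $p_t(\cdot\mid\xi_t^i)$ over the particles in $A_t$. By convexity, and since $H$ decreases on passing to marginals, $H^2(p,\bar p)\le d\Lambda^2h^2$. Given $y_t=y$, the count $n_t^+(x_t)$ is binomial with mean $m(y)=n_t\bar p(y)/\hat p_t(y)$, and
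\[
W_t^2=\frac{\bar p(y)}{p(y)}\,\frac{n_t^+(x_t)}{m(y)} .
\]
Thus $\E[W_t^2\mid\mathcal F_{t-1}]\le1$ in both cases, and \eqref{eq:key} gives $\E\hat\rho(x)\le1$ for every path $x$. When $n_t\ge1$, by \eqref{eq:facts} and $\sqrt{p\bar p}\le2\bar p+(\sqrt p-\sqrt{\bar p})^2$,
\[
\epsilon_t\le\tfrac12H^2(p,\bar p)+\int\sqrt{p\bar p}\,\min\{1,1/m\}\,dy\le\tfrac32H^2(p,\bar p)+\frac2{n_t}.
\]
So $\epsilon_t\le2d\Lambda^2h^2+4/(n_t+1)$ in both cases. Since $\E\int\sqrt{\rho\hat\rho}\,dP=\E\prod_tW_t$, Theorem~\ref{thm:add} with $\bar\rho_j=1$ and Lemma~\ref{lem:chain} reduce the claim to
\begin{equation}\label{eq:cover}
\E\min\Big\{1,\sum_t\frac1{n_t+1}\Big\}\le CT\varepsilon .
\end{equation}

\emph{The filter keeps the true cell occupied.} Regard step $t$ as generating $(\xi_t,y_t,x_{t+1})$. Under $\Prob$ its law given the past is $\mu_t^{\otimes N}(d\xi)F_{x_t}(dy,dx')$. Define a second law $\mathbb Q$, with the same law of $x_1$, by the steps
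\[
\mu_t^{\otimes N}(d\xi)\ \frac1{N\mu_t(A_t)}\sum_{i:\,\xi^i\in A_t}F_{\xi^i}(dy,dx').
\]
This size biasing resembles that in conditional sequential Monte Carlo~\cite{andrieu}. Under $\mathbb Q$, the law of $x_t$ given $(\xi_s,y_s)_{s<t}$ is exactly $\mu_t$. Indeed, if this holds at time $t$, then averaging the step over $x_t$ gives $\mu_t^{\otimes N}(d\xi)N^{-1}\sum_iF_{\xi^i}(dy,dx')$, and conditioning on $(\xi,y)$ gives $\mu_{t+1}$. Consequently
\[
\E_{\mathbb Q}\frac1{n_t}\le\E_{\mathbb Q}\frac1{N\mu_t(A_t)}\le\frac1{Nh^d}.
\]
The $\mathbb Q$ step multiplies the law of $\xi_t$ by $n_t/(N\mu_t(A_t))$ and replaces $F_{x_t}$ by an average over points of $A_t$. By \eqref{eq:facts} and convexity, its affinity with the $\Prob$ step is at least $1-1/(2N\mu_t(A_t))-d\Lambda^2h^2/2$. Apply Lemma~\ref{lem:chain} under $\mathbb Q$ to the square roots of the one-step likelihood ratios. It gives $H^2(\Prob,\mathbb Q)\le22T\varepsilon$. The first inequality in \eqref{eq:facts} now proves \eqref{eq:cover}.
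\end{proof}

\section{Pseudo-code}\label{sec:code}

If a product has integral zero or $\hat I$ is not positive definite, the algorithms return the prior.

\begin{algorithm}[H]
\caption{Product Fusion}\label{alg:product}
\begin{algorithmic}
\STATE \textbf{Input:} $N$ particles from each sensor.
\STATE \textbf{Smooth:} With $\Pi$ as in the proof of Theorem~\ref{thm:smooth}, set $\hat\rho_j=\big(N^{-1}\sum_i\Pi(\cdot,\theta_j^{(i)})\big)_+$.
\STATE \textbf{Multiply:} Return $\hat\pi\propto P\prod_j\hat\rho_j$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Score Fusion}\label{alg:score}
\begin{algorithmic}
\STATE \textbf{Input:} $N$ particles from each sensor and a bandwidth $b$, such as \eqref{eq:b}. Set $k=\lceil b^{-3}\rceil$.
\STATE \textbf{Pilot:} Put each sensor in $J$ independently with probability $k/M$. Run Algorithm~\ref{alg:product} on $J$ and draw $\tilde\theta$ from the result.
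\STATE \textbf{Score:} Form $\Psi=M^{-1}\sum_jG_jR_j$ from \eqref{eq:GR}.
\STATE \textbf{Center:} Let $\hat\theta$ minimize $|\Psi|$ over the grid points within $b/2$ of $\tilde\theta$.
\STATE \textbf{Spread:} Choose a multiple $\tau\in[b/8,b/4]$ of the grid spacing. Let $\hat I$ be the symmetric part of the matrix with columns $(\Psi(\hat\theta)-\Psi(\hat\theta+\tau\mathbf e_i))/\tau$, where $\mathbf e_i$ are the coordinate vectors.
\STATE \textbf{Output:} Return $\hat\pi=\mathcal N(\hat\theta,(M\hat I)^{-1})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Sequential Fusion}
\begin{algorithmic}
\FOR{$t=1$ \TO $T$}
\STATE Obtain the predicted and resampled particles of every local filter.
\STATE Store $\prod_jn^+_{j,t}/n^-_{j,t}$ on each cell.
\ENDFOR
\STATE \textbf{Output:} Return the law of the motion model reweighted by the stored factors, as in \eqref{eq:trackrule}.
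\end{algorithmic}
\end{algorithm}

\end{document}
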